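\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rpp}[1]{\mathbb{R}^{#1}_{++}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\eps}{\varepsilon}

\title{\bf Dose--response functions of Michaelis--Menten networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sontag \cite{Sontag} recently proved that if a network with additive
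Michaelis--Menten interactions has a positive equilibrium, then all its
positive solutions converge to it. When some regulators are treated as inputs,
such a network therefore computes a function. We ask which functions can occur
if the number of species is unrestricted. With one input, $N$ measurements can
be fitted exactly if and only if a Pick matrix is positive definite, and then
$3N-2$ species suffice. With two inputs, there are four doses at which the set
of attainable responses is not semialgebraic, and no fixed number of species
suffices. The reason is a Harnack-type inequality, with sharp exponent, for
the margin by which a response contracts the Thompson metric. With $m$ inputs,
the largest possible total strength of their interactions of a fixed order $k$
grows like $(\log m)^{k-1}$. The main tool is a representation by martingale
transforms.
\end{abstract}

\section{Introduction}

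Blanchini, Breda, Giordano and Liessi \cite{BBGL} showed that a positive
equilibrium of a Michaelis--Menten network is unique and locally stable, and
Sontag \cite{Sontag} showed that it attracts the open orthant. Suppose that we
hold the concentrations $u_1,\dots,u_m$ of some external regulators fixed,
wait, and record the level $\phi(u)$ of one species. As long as a positive
equilibrium exists, the outcome is the same for all positive initial states.
This note asks which functions $\phi$ arise in this way. In practical terms:
could a given table of doses and responses have come from \emph{some}
Michaelis--Menten network, however large, or does it call for a different
mechanism?

The contraction argument of \cite{Sontag} supplies one restriction. A response
cannot amplify fold changes, which means that its \emph{contraction margin}
\[
\delta(u)\;=\;1-\sum_{l=1}^m\Bigl|\frac{\partial\log\phi}{\partial\log u_l}(u)\Bigr|
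\]
is nonnegative. There are many further restrictions. For instance, contraction
allows the responses $1,y,1$ at the doses $\frac12,1,2$ whenever
$\frac12<y<2$, but a network exists only if $\frac45<y<\frac54$. For one input
we give the complete answer (Theorem~\ref{thm:one}) by adapting the
Bott--Duffin synthesis of electrical circuits \cite{BD}. The limits of
responses are exactly the positive real functions.

Our main results concern several inputs, where positive realness is no longer
sufficient. We prove that the margin at one dose controls the margin at every
other dose: if no input changes by more than a factor $K$ between $u$ and $v$,
then
\[
\frac{\delta(v)}{e}\;\le\;\Bigl(\frac{\delta(u)}{e}\Bigr)^{1/K}.
\]
The exponent is sharp as soon as there are two inputs
(Theorem~\ref{thm:margin}). Since it can be irrational, there are four doses
of two inputs for which no finite collection of polynomial inequalities
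decides whether the measurements fit a network (Theorem~\ref{thm:four}). For
three doses, and any number of inputs, such a test does exist. Finally, we
determine the order of growth in $m$ of the total strength of $k$th-order
interactions among the inputs (Theorem~\ref{thm:many}). In particular, for
$m\ge2$ every response satisfies
\[
\sum_{l,j=1}^m\Bigl|\frac{\partial^2\log\phi}{\partial\log u_l\,\partial\log u_j}\Bigr|
\;\le\;e\log m ,
\]
whereas positive real functions reach the order $\sqrt m$. These bounds do not
depend on the size of the network, its graph, or its parameters.

\section{The model}

We take the equations of \cite{BBGL,Sontag}, with $n\ge1$ species, and add
$m\ge1$ constant inputs $u\in\Rpp m=(0,\infty)^m$:
\begin{equation}
\dot x_i=-d_ix_i+f_i(x,u),\qquad
f_i(x,u):=b_i+\sum_{j\ne i}h_{ij}(x_j)+\sum_{l=1}^m\tilde h_{il}(u_l).
\label{eq:sys}
\end{equation}
Here $d_i>0$ and $b_i\ge0$. Every $h_{ij}$ and $\tilde h_{il}$ is zero, or is
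one of
\begin{equation}
\frac{a}{1+\kappa/s}\quad\text{(activation)},\qquad
\frac{a}{1+s/\kappa}\quad\text{(inhibition)},
\label{eq:mm}
\end{equation}
as a function of $s$, with its own constants $a,\kappa>0$.

By a \emph{network} we always mean a system \eqref{eq:sys} that has an
equilibrium $\bar x(u)\in\Rpp n$ for every $u\in\Rpp m$. In that case no $f_i$
vanishes identically, and \cite[Theorem~3]{Sontag} says that $\bar x(u)$ is
the only positive equilibrium and attracts every solution starting in
$\Rpp n$. (For $n=1$ this is obvious.) The \emph{response} of the network is
$\phi(u):=\bar x_n(u)$. Let $\CC_m$ be the set of functions
$\Rpp m\to(0,\infty)$ that are pointwise limits of sequences of responses,
with $n$ allowed to vary.

Given distinct doses $u^1,\dots,u^N\in\Rpp m$, the set of \emph{attainable
data} is
\[
Y:=\bigl\{(\phi(u^1),\dots,\phi(u^N)):\ \phi\text{ is a response}\bigr\},
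\]
and $\Yb$ denotes its closure in $\Rpp N$. Reciprocals of vectors are taken
coordinatewise, and $\one=(1,\dots,1)$. We write
$\rho(u,v)=\max_l|\log(u_l/v_l)|$ for the Thompson metric, and
\[
g_l:=\frac{\partial\log\phi}{\partial\log u_l},\qquad
H_{lj}:=\frac{\partial^2\log\phi}{\partial\log u_l\,\partial\log u_j},\qquad
\delta:=1-\sum_l|g_l| .
\]
Let $\Cp$ be the open right half-plane. A function $\Rpp m\to(0,\infty)$ is
\emph{positive real} if it extends to a holomorphic map $\Cp^m\to\Cp$.

\section{The key observation}

Call a function a \emph{formula} if it is obtained from $1,u_1,\dots,u_m$ by
finitely many additions, multiplications by positive constants, and
reciprocals. The functions \eqref{eq:mm} are formulas, and so is
\begin{equation}
\frac{s+r}{1+sr}\;=\;\frac{1}{r+1/s}+\frac{1}{s+1/r}.
\label{eq:richards}
\end{equation}
We first show that networks and formulas have the same limits, and then
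express a formula through a martingale transform.

\begin{lemma}\label{lem:formulas}
The elements of $\CC_m$ are positive real, and $\CC_m$ is the closure of the
formulas, among positive real functions, for locally uniform convergence on
$\Cp^m$. The classes $\CC_m$ are closed under sums, positive multiples,
reciprocals, composition, and pointwise limits with values in $(0,\infty)$.
A sequence in $\CC_m$ whose values at one point of $\Rpp m$ stay in a compact
subset of $(0,\infty)$ has a subsequence converging in $\CC_m$.
\end{lemma}

\begin{proof}
The set of all positive real functions has the stated compactness property, by
Montel's theorem and the maximum principle. Since $\Rpp m$ is a set of
uniqueness, a sequence of positive real functions that converges pointwise on
$\Rpp m$ to a positive function converges locally uniformly on $\Cp^m$.
Formulas are positive real. Their closure $\mathcal F_m$ therefore has all the
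listed properties, and it suffices to show that responses belong to
$\mathcal F_m$ and that formulas are limits of responses.

In a network, each $f_i$ is a formula in $(x,u)$. For a step
$0<\tau<1/\max_id_i$, so is each component $(1-\tau d_i)x_i+\tau f_i(x,u)$ of
the Euler scheme. Start from $x(0)=\one$. Convergence of the Euler scheme
shows that $u\mapsto x_i(t)$ is in $\mathcal F_m$ for every $t$, and letting
$t\to\infty$ gives $\bar x_i\in\mathcal F_m$.

Conversely, any formula is the last entry of a \emph{program}. By this we mean
a list of positive functions $x_1,\dots,x_n$, in which $x_i$ is a nonnegative
constant plus a sum of terms $\alpha s$ or $\alpha/s$, with $\alpha>0$, and
with distinct sources $s$ taken from $u_1,\dots,u_m,x_1,\dots,x_{i-1}$. Put
$d_i=1$ and make the replacements
\begin{equation}
\alpha s\ \longmapsto\ \frac{\alpha s}{1+\eps s},\qquad
\frac{\alpha}{s}\ \longmapsto\ \frac{\alpha}{\eps+s}.
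\label{eq:replace}
\end{equation}
For $\eps>0$ this gives an acyclic network with $n$ species. Its response
depends continuously on $\eps$, $u$ and the coefficients of the program, up to
and including $\eps=0$, where it is the given formula.
\end{proof}

Moving reciprocals and constants inwards, we may write a formula $\phi$ as a
finite binary tree of the following kind. Each leaf $\omega$ carries a
function $c$, $cu_l$ or $c/u_l$ with $c>0$. We let
$\chi_l(\omega)\in\{0,\pm1\}$ be the exponent of $u_l$ in it, so that
$\sum_l|\chi_l|\le1$. Each internal node $\nu$ has a sign $\sigma_\nu=\pm1$
and carries the function $\phi_\nu$ defined by
\[
\phi_\nu^{\,\sigma_\nu}=\sum_{\nu'}\phi_{\nu'}^{\,\sigma_\nu},
\]
where $\nu'$ runs over its two children. The root carries $\phi$. In
electrical terms, the two signs are series and parallel connections.

Fix a base point $u$. Walk down from the root, moving from $\nu$ to $\nu'$
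with probability $p_{\nu'}=(\phi_{\nu'}(u)/\phi_\nu(u))^{\sigma_\nu}$. This
defines a probability measure on the leaves, with expectation $\E$. For a
function $f$ on the leaves, let $f_\nu$ be its conditional mean given that the
walk visits $\nu$, and put
\[
(Tf)(\omega):=\sum_{\nu\to\nu'}\sigma_\nu\,(f_{\nu'}-f_\nu),
\]
where the sum runs over the steps from the root to $\omega$. Thus $T$
multiplies the increments of the martingale $f_\nu$ by predictable signs. The
contributions of the different nodes $\nu$ are, up to sign, mutually
orthogonal projections of $f$, with sum $f-\E f$. Hence $T$ is self-adjoint,
\begin{equation}
\E\,Tf=0,\qquad\text{and}\qquad \E(Tf)^2=\E f^2-(\E f)^2 .
\label{eq:L2}
\end{equation}

For any $\phi\in\CC_m$, we describe the response near $u$ by the function
\begin{equation}
\Phi(z):=\frac{\phi(v)-\phi(u)}{\phi(v)+\phi(u)},
\qquad\text{where}\quad z_l:=\frac{v_l-u_l}{v_l+u_l}.
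\label{eq:cayley}
\end{equation}
It is holomorphic on the unit polydisc and vanishes at $0$.

\begin{lemma}\label{lem:mart}
If $\phi$ is a formula, then for $z\in(-1,1)^m$
\[
\Phi(z)=\sum_{k\ge1}\ \sum_{l_1,\dots,l_k}
\E\Bigl[\chi_{l_1}T\bigl(\chi_{l_2}T(\cdots T\chi_{l_k})\bigr)\Bigr]\,
z_{l_1}\cdots z_{l_k}.
\]
\end{lemma}

\begin{proof}
The fold changes $Z_\nu:=\phi_\nu(v)/\phi_\nu(u)$ satisfy
$Z_\nu^{\sigma_\nu}=\sum_{\nu'}p_{\nu'}Z_{\nu'}^{\sigma_\nu}$. We attach to
each node a current $I_\nu$ and a voltage $V_\nu=Z_\nu I_\nu$. At the root,
take $I=1/(1+Z)$. The children of $\nu$ inherit its current if $\sigma_\nu=1$,
and its voltage if $\sigma_\nu=-1$. In both cases the recursion for $Z$ gives
\[
I_\nu=\sum_{\nu'}p_{\nu'}I_{\nu'},\qquad V_\nu=\sum_{\nu'}p_{\nu'}V_{\nu'} .
\]
Therefore $P_\nu:=V_\nu+I_\nu$ and $Q_\nu:=V_\nu-I_\nu$ are the conditional
means of their values $P,Q$ on the leaves. By construction,
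$P_{\nu'}-P_\nu=\sigma_\nu(Q_{\nu'}-Q_\nu)$, and the values at the root are
$1$ and $\Phi(z)$ respectively. Summing the increments gives $P=1+TQ$ and
$\E Q=\Phi(z)$.

On the leaves, $Q/P=(Z-1)/(Z+1)=w$, where $w:=\sum_lz_l\chi_l$. So
$P=1+T(wP)$. By \eqref{eq:L2}, the operator $f\mapsto T(wf)$ has $L^2$ norm at
most $\max_l|z_l|<1$. Solving for $P$ by a Neumann series and substituting in
$\Phi(z)=\E[wP]$ proves the lemma.
\end{proof}

\begin{corollary}\label{cor:jets}
For a formula, $g_l(u)=\E\chi_l$ and $H_{lj}(u)=\E[\chi_lT\chi_j]$. In
particular, $\delta\ge0$ for every $\phi\in\CC_m$.
\end{corollary}

\begin{proof}
With $t_l=\log(v_l/u_l)$ we have $z_l=\tanh(t_l/2)$ and
$\log\phi(v)-\log\phi(u)=2\operatorname{artanh}\Phi(z)$. Consequently, for any
$\phi\in\CC_m$,
\begin{equation}
\Phi(z)=\sum_lg_l(u)z_l+\sum_{l,j}H_{lj}(u)z_lz_j+O(|z|^3).
\label{eq:jet}
\end{equation}
Now compare with Lemma~\ref{lem:mart}, using the symmetry of $T$. Finally,
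$\sum_l|\E\chi_l|\le1$, and derivatives pass to the limit by
Lemma~\ref{lem:formulas}.
\end{proof}

\section{Finite sets of data}

Fix distinct doses $u^1,\dots,u^N$. Let $\Gamma\subset\Rpp N$ be the finite
set consisting of $\one$, the $m$ vectors $(u^1_l,\dots,u^N_l)$, and their
reciprocals.

\begin{proposition}\label{prop:cone}
The set $\Yb$ consists of the value vectors of the functions in $\CC_m$. It is
the smallest relatively closed convex cone in $\Rpp N$ that contains $\Gamma$
and is closed under reciprocals. Its interior is $Y$, and every point of $Y$
is attained by an acyclic network.
\end{proposition}

\begin{proof}
The first two assertions follow from Lemma~\ref{lem:formulas}.

Let $y$ be interior to $\Yb$. Then $y=\sum_{j=1}^N\alpha_jp^j$ with all
$\alpha_j>0$ and with linearly independent $p^j\in\Yb$. By density we may take
the $p^j$ to be value vectors of formulas. Compute these formulas by separate
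programs, append their linear combination, and apply \eqref{eq:replace}. The
resulting acyclic network produces the data $\sum_j\alpha_jp^j_\eps$, where
$p^j_\eps$ does not depend on $\alpha$ and tends to $p^j$ as $\eps\to0$. For
small $\eps$ we can readjust the positive numbers $\alpha_j$ so that this sum
equals $y$.

For the converse, we first check that $\one$ is interior. Choose a linear form
in $u$, with positive coefficients, whose values $s_1,\dots,s_N$ at the doses
are distinct. The vectors $w^j=(j/(j+s_i))_{i}$, $j=1,\dots,N$, are linearly
independent, because a Cauchy matrix is nonsingular. Both $w^j$ and
$\one-w^j$ are value vectors of formulas, so all the points $\one\pm w^j$ are
in $\Yb$, and their convex hull is a neighbourhood of $\one$.

It follows that $\one+p$ is interior for every $p\in\Yb$. So is $1/(\one+p)$,
since taking reciprocals is a homeomorphism of $\Rpp N$ preserving $\Yb$. Thus
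both functions \eqref{eq:mm} map $\Yb$ into its interior. In any network, the
equation $d_n\bar x_n=f_n(\bar x,u)$ now exhibits the data as a nonempty sum
of interior points.
\end{proof}

For three doses the cone can be found by linear programming.

\begin{proposition}\label{prop:three}
Let $N=3$, with $m$ arbitrary. Let $W$ be the set of $y\in\Rpp3$ such that,
for each index $i$, some nonnegative combination $p$ of $\Gamma$ satisfies
$p_i\le y_i$ and $p_j\ge y_j$ for $j\ne i$. Then
\[
\Yb=\{y:\ y\in W\text{ and }1/y\in W\}.
\]
In particular, $Y$ is semialgebraic whenever $N\le3$.
\end{proposition}

\begin{proof}
By linear programming duality, $y\in W$ if and only if $y$ satisfies every
inequality
\[
y_i\ge\alpha y_j+\beta y_k\qquad(\{i,j,k\}=\{1,2,3\},\ \alpha,\beta\ge0)
\]
that holds on $\Gamma$. Such an inequality defines a convex cone. If it is
nontrivial and is imposed on $1/y$, it reads
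$y_i\le(\alpha/y_j+\beta/y_k)^{-1}$. This again defines a convex cone, because
the right-hand side is concave. Hence $\{y:y\in W,\ 1/y\in W\}$ is a
relatively closed convex cone, closed under reciprocals and containing
$\Gamma$. By Proposition~\ref{prop:cone} it contains $\Yb$.

Suppose that $y$ and $1/y$ are in $W$, but $y\notin\Yb$. Take a linear form
$\ell$ with $\ell\ge0$ on $\Yb$ and $\ell(y)<0$. Its three coefficients
include both signs, so exactly one is positive or exactly one is negative.
Call its index $i$. In the first case, the vector $p\in\Yb$ provided by
$y\in W$ for this index has $\ell(p)\le\ell(y)$. In the second case, the
vector $p$ provided by $1/y\in W$ has $1/p\in\Yb$ and $\ell(1/p)\le\ell(y)$.
Both are contradictions.

The last assertion holds because projections and interiors of semialgebraic
sets are semialgebraic.
\end{proof}

\section{One input}

\begin{theorem}[one input]\label{thm:one}
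Let $m=1$.
\begin{enumerate}\itemsep1pt
\item[(a)] Positive responses $y_1,\dots,y_N$ at distinct positive doses
$s_1,\dots,s_N$ are attainable if and only if the matrix
\[
\Pi(y):=\Bigl[\frac{y_i+y_j}{s_i+s_j}\Bigr]_{i,j=1}^N
\]
is positive definite. In that case they are attained by an acyclic network
with $3N-2$ species.
\item[(b)] $\CC_1$ is the set of all positive real functions of one variable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The condition $\Pi(y)\succeq0$ defines a relatively closed convex cone. It
is closed under reciprocals, since $\Pi(1/y)=D\,\Pi(y)\,D$ with
$D=\operatorname{diag}(1/y)$. It contains $s$, for which $\Pi$ is the all-ones
matrix, and $\one$, for which $\Pi$ is a positive definite Cauchy matrix. So
it contains $\Yb$. If $y\in Y$, then $y-\eps\one\in\Yb$ for some $\eps>0$ by
Proposition~\ref{prop:cone}, and $\Pi(y)\succeq\eps\Pi(\one)\succ0$.

Conversely, let $\Pi(y)\succ0$. We construct, by induction on $N$, an
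interpolating program of length $3N-2$ whose coefficients depend continuously
on $y$. For $N=1$ use a constant. For $N\ge2$, rescale the doses and the
responses so that $s_N=y_N=1$. For $i<N$, positivity of the principal minor on
the indices $i,N$ says that $y_i+1/y_i<s_i+1/s_i$. So $y_i$ lies strictly
between $s_i$ and $1/s_i$, and
\[
r_i:=\frac{s_i-y_i}{s_iy_i-1}>0,\qquad y_i=\frac{s_i+r_i}{1+s_ir_i}.
\]
Substitution shows that the Schur complement of the last entry of $\Pi(y)$ has
entries
\[
\frac{y_i+y_j}{s_i+s_j}-\frac{(1+y_i)(1+y_j)}{(1+s_i)(1+s_j)}
=\frac{1-s_i}{1+s_ir_i}\cdot\frac{r_i+r_j}{s_i+s_j}\cdot\frac{1-s_j}{1+s_jr_j}.
\]
Hence the data $r_1,\dots,r_{N-1}$ have a positive definite Pick matrix, and
by induction they are interpolated by a program $r(s)$. Append the three
entries $x'=r+1/s$, $x''=s+1/r$ and $1/x'+1/x''$. By \eqref{eq:richards}, the
last one takes the value $y_i$ at $s_i$ for $i<N$, and the value $1$ at $s=1$.
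Undoing the rescaling changes only coefficients, so the induction is complete.

Now let $B$ be a closed ball centred at $y$ on which $\Pi\succ0$. For
$y'\in B$, apply \eqref{eq:replace} to the program for $y'$, and let
$F_\eps(y')$ be the data produced by the resulting network. The maps $F_\eps$
are continuous and tend to the identity uniformly on $B$. For small $\eps$,
the map $y'\mapsto y+y'-F_\eps(y')$ sends $B$ into itself. At a Brouwer fixed
point, $F_\eps(y')=y$.

(b) One inclusion is in Lemma~\ref{lem:formulas}. For the other, we use Pick's
theorem that $\Pi\succeq0$ for the values of any positive real function $\phi$
at distinct positive points (see \cite{YS}). Fix a dense sequence of doses. By
(a), some response agrees with $\phi+1/N$ at the first $N$ of them. By
Lemma~\ref{lem:formulas}, a subsequence of these responses converges, and its
limit must be $\phi$.
\end{proof}

\begin{remark}
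For the responses $1,y,1$ at the doses $\frac12,1,2$, the principal submatrix
for the two outer doses is positive definite, and
$\det\Pi=\frac{9}{25}y-\frac{4}{45}(1+y)^2$. This gives the range
$\frac45<y<\frac54$ quoted in the introduction. The \emph{number} of peaks, on
the other hand, is unrestricted, since $\Pi(\one)\succ0$ makes every
sufficiently small zigzag attainable.
\end{remark}

\section{The contraction margin}

We need an $L^1$ estimate for $T$. It is a variant of an inequality of
Ba\~nuelos and Os\k{e}kowski \cite[Corollary~2.1]{BO}, and, like theirs, it is
proved by Burkholder's method of special functions.

\begin{lemma}\label{lem:L1}
Suppose that $|f|\le1$, and let $s_0:=1-|\E f|$. Then
$\E|Tf|\le s_0\log(e/s_0)$, where the right-hand side is $0$ if $s_0=0$.
\end{lemma}

\begin{proof}
Let $\gamma(r):=1-\log r$ for $0<r\le1$ and $\gamma(r):=e^{1-r}$ for $r\ge1$.
This is a positive $C^2$ function. On the strip $[-1,1]\times\mathbb R$ define
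\[
U(x,y):=|y|+s\,\gamma(s+|y|),\qquad s:=1-|x|,
\]
with $U(\pm1,0)=0$. Then $U$ is continuous and $U\ge|y|$. It is also $C^1$ in
the open strip. Indeed, on the axis $y=0$ its derivative with respect to $|y|$
is $1+s\gamma'(s)=0$, and on the axis $x=0$ its derivative with respect to $s$
is $(\gamma+\gamma')(1+|y|)=0$.

We claim that $U$ is concave on every line of slope $\pm1$. By the regularity
just noted, it is enough to check this inside each open quadrant. There,
either $r:=s+|y|$ is constant along the line, in which case $U$ is affine, or
$s$ and $|y|$ increase together. In the latter case the second derivative with
respect to $s$ is $4(\gamma'(r)+s\gamma''(r))$. This equals $4(s-r)/r^2$ for
$r\le1$ and $4(s-1)e^{1-r}$ for $r\ge1$, and both are nonpositive.

To a node $\nu$ associate the point $(f_\nu,(Tf)_\nu)$. It is the mean of the
points associated with the two children, and all three lie on a line of slope
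$\sigma_\nu$. Applying concavity at every node gives
\[
\E|Tf|\le\E\,U(f,Tf)\le U(\E f,0)=s_0\gamma(s_0).\qedhere
\]
\end{proof}

\begin{theorem}[the margin at one dose controls the margin at all doses]\label{thm:margin}
Let $\phi\in\CC_m$, let $u,v\in\Rpp m$, and put $K:=e^{\rho(u,v)}$. Then
\begin{equation}
\frac{\delta(v)}{e}\;\le\;\Bigl(\frac{\delta(u)}{e}\Bigr)^{1/K}.
\label{eq:harnack}
\end{equation}
For each $\lambda\in\{\pm1\}^m$, the same inequality holds for
$\delta_\lambda:=1-|\sum_l\lambda_lg_l|$.

If $m\ge2$, the exponent cannot be increased for any $K\ge1$: there are
$\phi\in\CC_m$ and doses with $e^{\rho(u,v)}=K$ for which $\delta(u)>0$ is as
small as we like and $\delta(v)=\delta(u)^{1/K}$.
\end{theorem}

\begin{proof}
Put $G:=\sum_l\lambda_lg_l$ and $t_l:=\log(v_l/u_l)$, and move along the path
$(u_le^{\tau t_l})_l$, $0\le\tau\le1$. Suppose first that $\phi$ is a formula,
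and take the current point of the path as base point. Let
$f:=\sum_l\lambda_l\chi_l$ and $\xi:=\sum_lt_l\chi_l$, so that $|f|\le1$ and
$|\xi|\le\log K$. Corollary~\ref{cor:jets} gives $G=\E f$ and
$dG/d\tau=\E[\xi\,Tf]$. By Lemma~\ref{lem:L1},
\[
\Bigl|\frac{dG}{d\tau}\Bigr|\le(\log K)\;\delta_\lambda\log\frac{e}{\delta_\lambda}.
\]
By Lemma~\ref{lem:formulas}, this inequality extends to every $\phi\in\CC_m$.

It follows that $\log\log(e/\delta_\lambda)$ is Lipschitz in $\tau$, with
constant $\log K$, on any interval where $\delta_\lambda>0$. In particular it
stays bounded there. So either $\delta_\lambda$ vanishes on the whole path, or
it vanishes nowhere on it and
$\log(e/\delta_\lambda(v))\ge K^{-1}\log(e/\delta_\lambda(u))$. This proves
the inequality for $\delta_\lambda$. Since
$\delta=\min_\lambda\delta_\lambda$, we obtain \eqref{eq:harnack} by choosing
$\lambda$ with $\delta_\lambda(u)=\delta(u)$.

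For sharpness it is enough to take $m=2$. For $L>0$, let $\phi_L(u_1,u_2)$ be
the value at time $L$ of the solution of
\[
\dot\zeta=u_1-\zeta^2/u_2,\qquad\zeta(0)=1.
\]
The formula $\zeta\mapsto\tau u_1+(1/\zeta+\tau/u_2)^{-1}$ is a consistent
one-step scheme, with step $\tau$, for this equation. Hence $\phi_L\in\CC_2$.
Solving the equation gives
\begin{equation}
\phi_L=\mu\,\frac{1+\eta R(\mu)}{1-\eta R(\mu)},\qquad
\mu:=\sqrt{u_1u_2},\quad R(\mu):=\frac{1-\mu}{1+\mu},\quad
\eta:=e^{-2L\sqrt{u_1/u_2}} .
\label{eq:ladder}
\end{equation}
On the curve $\mu=1$ we have $R=0$ and $R'=-\frac12$, so that
$g_1=g_2=(1-\eta)/2$ and $\delta=\eta$. For $u=(K,1/K)$ and $v=(1,1)$ this
gives $\delta(u)=e^{-2KL}$ and $\delta(v)=e^{-2L}$.
\end{proof}

\begin{remark}
Equivalently, unless $\delta$ vanishes identically, the function
$\log(e/\delta)$ is finite everywhere and is itself nonexpansive for the
Thompson metric.
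\end{remark}

\begin{corollary}\label{cor:bridge}
The function
\[
\phi^*(u_1,u_2)=\frac{u_1+u_2+2u_1u_2}{2+u_1+u_2}
\]
is positive real, but it is not a limit of responses.
\end{corollary}

\begin{proof}
At the base point $(1,1)$, the function \eqref{eq:cayley} is $(z_1+z_2)/2$.
This maps the bidisc into the disc, so $\phi^*$ is positive real, and it shows
that $\delta(1,1)=0$. At $(2,1)$, however, $g_1=16/35$ and $g_2=18/35$, so
$\delta=1/35$. This violates \eqref{eq:harnack}.
\end{proof}

\section{There is no algebraic test for two inputs}

\begin{theorem}[four doses of two inputs]\label{thm:four}
Let $m=2$, and take the doses $(1,1)$, $(2,2)$, $(2,1)$, $(4,2)$, in this
order. Put
\[
\alpha(y):=\frac{2y_3}{y_4}-1,\qquad\beta(y):=\frac{2y_1}{y_2}-1,\qquad
B(\eps):=\sup\{\beta(y):y\in\Yb,\ \alpha(y)\le\eps\}.
\]
Then:
\begin{enumerate}\itemsep1pt
\item[(a)] there are $c,C>0$ such that
$c\,\eps^{1/\sqrt2}\le B(\eps)\le C\eps^{1/\sqrt2}$ for all small $\eps>0$;
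\item[(b)] neither $Y$ nor $\Yb$ is semialgebraic;
\item[(c)] for every $n$, some attainable data at these doses require more
than $n$ species.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $y$ be the value vector of $\phi\in\CC_2$, and put
$D:=1-g_1-g_2\ge0$. Then
\[
\log(1+\alpha)=\int_0^{\log2}D(2e^\tau,e^\tau)\,d\tau,\qquad
\log(1+\beta)=\int_0^{\log2}D(e^\tau,e^\tau)\,d\tau .
\]
For a formula, Corollary~\ref{cor:jets} and \eqref{eq:L2}, with
$f=\chi_1+\chi_2$, show that along any ray $\tau\mapsto e^\tau u$,
\[
\Bigl|\frac{dD}{d\tau}\Bigr|=\bigl|\E[(f-\E f)\,Tf]\bigr|
\le1-(\E f)^2\le2D .
\]
The bound $|dD/d\tau|\le2D$ extends to $\CC_2$. So each of the two integrands
varies by at most a factor $4$.

Suppose that $\alpha\le\eps$, with $\eps$ small. Then
$D(2,1)\le4\eps/\log2\le6\eps$. Join $(2,1)$ to $(\sqrt2,\sqrt2)$ by a segment
in logarithmic coordinates. Its points are within Thompson distance
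$\log\sqrt2$ of $(2,1)$. By Theorem~\ref{thm:margin} with $\lambda=(1,1)$, on
the whole segment
\[
1-|g_1+g_2|\le e\,(6\eps/e)^{1/\sqrt2}<1 .
\]
In particular $g_1+g_2$ stays positive, so the left-hand side equals $D$. The
point $(\sqrt2,\sqrt2)$ lies on the path of the second integral, and therefore
$\log(1+\beta)\le4e(\log2)(6\eps/e)^{1/\sqrt2}$. This proves the upper bound.

For the lower bound, use the functions \eqref{eq:ladder}. Doubling $u$ doubles
$\mu$ and leaves $\eta$ unchanged. Hence, for fixed $u$ and $L\to\infty$,
\[
\frac{2\phi_L(u)}{\phi_L(2u)}-1=2\bigl(R(\mu)-R(2\mu)\bigr)\,\eta+O(\eta^2).
\]
Since $R$ is strictly decreasing, $\alpha\sim c_1e^{-2\sqrt2L}$ and
$\beta\sim c_2e^{-2L}$ with $c_1,c_2>0$. For small $\eps$ we can choose a
large $L$ with $\alpha=\eps$, and then $\beta\ge c\,\eps^{1/\sqrt2}$.

(b) We use two standard facts \cite{BCR}. First-order formulas over the reals
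define semialgebraic sets (Tarski--Seidenberg). A positive semialgebraic
function on an interval $(0,\eps_0)$ is asymptotic at $0$ to a constant times
a rational power of $\eps$ (Puiseux). If $Y$ were semialgebraic, so would be
$\Yb$, and if $\Yb$ were, so would be the function $B$. This is incompatible
with (a).

(c) With at most $n$ species there are finitely many choices of graph and of
edge types. For each choice, attainability is a first-order statement about
finitely many real parameters. The data attainable with at most $n$ species
thus form a semialgebraic set, which by (b) is not all of $Y$.
\end{proof}

\begin{remark}
Adding doses produces a set that projects onto the above $Y$, and adding
inputs that are held constant leaves $Y$ unchanged. Together with
Theorem~\ref{thm:one} and Proposition~\ref{prop:three}, this shows that $Y$ is
semialgebraic for every choice of $N$ doses of $m$ inputs \emph{if and only
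if} $m=1$ or $N\le3$.
\end{remark}

\section{Many inputs}

Let $S_k(\phi,u)$ be the sum of the absolute values of the Taylor coefficients
of degree $k$ of the function $\Phi$ in \eqref{eq:cayley}. We take this as the
total strength of the interactions of order $k$ at the dose $u$. By
\eqref{eq:jet},
\[
S_1=\sum_l|g_l|,\qquad S_2=\sum_{l,j}|H_{lj}| .
\]
Let $A_k(m)$ be the supremum of $S_k(\phi,u)$ over all doses and all responses
with $m$ inputs. By Lemma~\ref{lem:formulas}, it is also the supremum over
$\CC_m$. Contraction is the statement $A_1(m)\le1$, and $\phi=u_1$ gives
equality.

\begin{theorem}[interactions grow polylogarithmically]\label{thm:many}
For all $k\ge2$ and $m\ge2$,
\[
\frac1{k!}\Bigl(\frac14\Bigl\lfloor\frac{\log_2m}{k-1}\Bigr\rfloor\Bigr)^{k-1}
\;\le\;A_k(m)\;\le\;(e\log m)^{k-1}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (upper bound).} It is enough to consider formulas. Let $q\ge2$
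and $p=q/(q-1)$. Burkholder's theorem \cite{Burk} says that transforming a
real martingale by a predictable sequence with values in $[-1,1]$ increases
its $L^p$ norm by at most the factor $q-1$. Thus $\|Tf\|_p\le(q-1)\|f\|_p$.
Since $\sum_l|\chi_l|^p\le1$, it follows that
\[
\sum_l\|T(\chi_lf)\|_p^p\le(q-1)^p\|f\|_p^p .
\]
Starting from $f=1$ and applying this $k-1$ times, we find that the $m^{k-1}$
functions $F_{l_2\dots l_k}:=T(\chi_{l_2}T(\cdots T\chi_{l_k}))$ satisfy
$\sum\|F_{l_2\dots l_k}\|_p^p\le(q-1)^{p(k-1)}$. By Lemma~\ref{lem:mart} and
H\"older's inequality,
\[
S_k\le\sum_{l_1,\dots,l_k}\E|\chi_{l_1}F_{l_2\dots l_k}|
\le\sum_{l_2,\dots,l_k}\|F_{l_2\dots l_k}\|_p
\le\bigl((q-1)\,m^{1/q}\bigr)^{k-1}.
\]
Take $q=1+\log m$ if $m\ge3$, and $q=2$ if $m=2$. In both cases
$(q-1)m^{1/q}\le e\log m$.

\emph{Step 2 (a tree with many pairwise interactions).} Let $r\ge1$ and
$M=2^r$. Let $F$ be the formula given by a complete binary tree with leaves
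$u_1,\dots,u_M$, in which arithmetic and harmonic means alternate from level
to level. Then $F(\one)=1$, and at the base point $\one$ all the branching
probabilities are $\frac12$. Write $\sigma_h=(-1)^h$ for the sign at depth
$h$. A node of depth $h$ contributes to $H_{lj}=\E[\chi_lT\chi_j]$ only if
both leaves are below it. Its contribution is $\sigma_h2^h/M^2$ if they are
below the same child, and $-\sigma_h2^h/M^2$ otherwise. So if the last common
ancestor of $l\ne j$ has depth $i$, then
\[
M^2|H_{lj}|=\Bigl|\sum_{h<i}\sigma_h2^h-\sigma_i2^i\Bigr|\ge2^i,
\]
because the sum over $h<i$ is empty or has the sign of $-\sigma_i$. For each
$i=0,\dots,r-1$ there are $M^2/2^{i+2}$ such unordered pairs, and hence
$\sum_{l<j}2|H_{lj}|\ge r/2$. A uniformly random partition of the leaves into
two sets separates each pair with probability $\frac12$. So there is a
partition $I\cup J$ with
\begin{equation}
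\sum_{l\in I,\ j\in J}2|H_{lj}|\ge r/4 .
\label{eq:cut}
\end{equation}

\emph{Step 3 (composition).} We claim that, for $k\ge2$ and $m'\ge1$,
\begin{equation}
A_k(2^rm')\ge\frac{r}{4k}\,A_{k-1}(m').
\label{eq:rec}
\end{equation}
Take $\psi\in\CC_{m'}$ and any base point. By rescaling, assume that the base
point is $\one$ and that $\psi(\one)=1$. Let $\Psi$ and $\Phi_F$ be the
functions \eqref{eq:cayley} for $\psi$ and $F$. For $|\theta|<1$, put
$c=(1-\theta)/(1+\theta)$ and $\psi_\theta:=(\psi+c)/(1+c\psi)$. This belongs
to $\CC_{m'}$ by \eqref{eq:richards}, and its function \eqref{eq:cayley} is
$\theta\Psi$.

In $F$, replace each input $l\in I$ by a copy of $\psi_\theta$ with its own
$m'$ new inputs. The composite has at most $2^rm'$ inputs. Its function
\eqref{eq:cayley} is obtained from $\Phi_F$ by substituting
$\theta\Psi(z^{(l)})$ for $z_l$, for each $l\in I$. Let $P(\theta)$ be its
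part of degree $k$, normed by the sum of the absolute values of the
coefficients. Then $P$ is a polynomial in $\theta$ of degree at most $k$, and
$\|P(\theta)\|\le A_k(2^rm')$ on $(-1,1)$. Bernstein's inequality for
polynomials on $[-1,1]$, applied after composing with a norming functional,
gives $\|P'(0)\|\le k\,A_k(2^rm')$.

On the other hand, $P'(0)$ is the part of degree $k$ of
$\sum_{l\in I}\Psi(z^{(l)})\,\partial_l\Phi_F\big|_{z_I=0}$. For $l\in I$ and
$j\in J$, its monomials of degree $k-1$ in $z^{(l)}$ and degree one in $z_j$
have total weight $2|H_{lj}|\,S_{k-1}(\psi,\one)$. Different pairs $(l,j)$
give different monomials. By \eqref{eq:cut},
$\|P'(0)\|\ge\frac r4S_{k-1}(\psi,\one)$, which proves \eqref{eq:rec}.

Iterating \eqref{eq:rec} from $A_1(1)=1$ gives
$A_k(2^{r(k-1)})\ge(r/4)^{k-1}/k!$. Since $A_k$ is nondecreasing, the lower
bound follows with $r=\lfloor\log_2m/(k-1)\rfloor$. (If this number is $0$,
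there is nothing to prove.)
\end{proof}

\begin{remark}
Positive realness alone gives no bound of this kind. Let $m$ be a power of
two, and let $O$ be a symmetric orthogonal matrix with entries $\pm m^{-1/2}$.
The quadratic form $\Phi(z)=z^{\mathsf T}Oz/m$ maps the polydisc into the
disc. It therefore defines, through \eqref{eq:cayley}, a positive real
function, and for this function $S_2=\sqrt m$.
\end{remark}

\section{A more general result}

The class $\CC_m$ does not grow if we admit several other common rate laws, or
if we take the measurement before equilibrium is reached.

\begin{proposition}\label{prop:general}
Consider $\dot x_i=-d_ix_i+f_i(x,u)$, with $d_i>0$ and arbitrary
$f_i\in\CC_{n+m}$, and fix an initial state in $\Rpp n$. For every $i$ and
$t\ge0$, the function $u\mapsto x_i(t)$ belongs to $\CC_m$. So does its limit
as $t\to\infty$, provided that this limit exists in $(0,\infty)$ for every
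$u$.
\end{proposition}

\begin{proof}
Fix $u$. Corollary~\ref{cor:jets} gives
$f_i(x,u)\le C\max_j\max(x_j,1/x_j)$, and also $x_j(t)\ge e^{-d_jt}x_j(0)$.
So the solution exists in $\Rpp n$ for all $t\ge0$. The Euler argument in
Lemma~\ref{lem:formulas} now applies, because the classes are closed under
composition.
\end{proof}

The hypothesis holds when each $f_i$ is a positive combination of constants,
linear terms, and functions \eqref{eq:mm} evaluated at positive linear
combinations of some of the species and inputs. Self-loops are allowed. Hill
functions with exponent $0<p\le1$ are allowed too, because $s^p$ is positive
real and so belongs to $\CC_1$ by Theorem~\ref{thm:one}. This covers the five
families listed in \cite[Section~9]{Sontag}. For all these models, the data
lie in the same cone $\Yb$, and \eqref{eq:harnack} and the upper bound of
Theorem~\ref{thm:many} hold at every time.

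The hypothesis cannot be replaced by strict contraction, that is, by condition
(H3$'$) of \cite{Sontag}. The function $\phi^*$ of Corollary~\ref{cor:bridge}
has $\delta\ge0$, by the Schwarz lemma, so the rate law $\eps+\phi^*$ has a
positive margin everywhere. For small $\eps>0$ it is nevertheless outside the
closed set $\CC_2$.

\section{Discussion}

Most of our tools come from circuit theory and harmonic analysis. The
reduction in Theorem~\ref{thm:one} is Richards' transformation
\cite{Richards}, and its realization \eqref{eq:richards} is due to Bott and
Duffin \cite{BD}. Interpolation by positive real functions is treated in
\cite{YS}. Convex cones closed under inversion, and their relation to positive
real functions, were studied by Cohen and Lewkowicz \cite{CL}. What
Theorem~\ref{thm:one} adds to this classical theory is the link with
Michaelis--Menten networks, exact attainability with saturating kinetics, and
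the count of species.

For several variables, Prasolov and Skopenkov \cite[Example~2.8]{PS} observe
that a certain three-parameter bridge is not exactly equivalent to any
series-parallel circuit, because its middle edge can carry no current. The
function $\phi^*$ is the conductance of that bridge when the middle
conductance is $1$. Theorem~\ref{thm:margin} makes this type of obstruction
quantitative and independent of size, so that it survives limits and feedback.
Lemma~\ref{lem:mart} is a tree version of the resolvent expansions used for
effective conductivities \cite{Milton}. The exponent $1/K$ is the one in
Astala's area distortion theorem \cite{Astala}. The idea of deriving such an
exponent from a logarithmic $L^1$ bound goes back to Gehring and Reich
\cite{GR}, and the martingale form of that bound is due to Ba\~nuelos and
Os\k{e}kowski \cite{BO}. Their inequality carries a weight that is absent from
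Lemma~\ref{lem:L1}, which is why we included a proof.

On the biological side, Yu and Sontag \cite{YuS} give conditions on the graph
that are necessary for a non-monotone response, and Floyd et al.\
\cite{Floyd} bound the expressivity of Markov jump models in terms of how many
transitions each input drives. Here the graph is free, and all the
restrictions come from the rate law. From \cite{BBGL,Sontag} we take the model
and the convergence theorem that makes the response well defined. The margin
$\delta$ is the relative slack in condition (H3$'$) of \cite{Sontag}, applied
to the input--output map of a whole network. For $m\ge2$ and $N\ge4$, our only
exact description of the attainable data is the hull in
Proposition~\ref{prop:cone}. We do not have an explicit formula for its
boundary, and by Theorem~\ref{thm:four} no such formula can be algebraic in
general.

\end{document}
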